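\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par\medskip}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\U}{\bar{U}}

\title{\bf Consensus-Based Nash Equilibrium Seeking with Saturated Inputs in Strongly Monotone Games:\\ The Sharp Error Exponent and Limits on Hessian Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ye's saturated consensus-based strategy converges globally to the Nash equilibrium when the consensus gain is large and the Hessians are bounded. This paper studies what remains when either condition is removed. We consider $N\ge2$ first-order players with scalar actions and input bound $\U$, a strongly monotone game, and a fixed connected undirected graph. Let $n=\lfloor N/2\rfloor$. Firstly, for games with Lipschitz constant $L$ and condition number $\kappa$, the trajectories are bounded for every gain $\theta>0$. The pseudo-gradient is ultimately at most $\kappa^{n}(1+L/\theta)\U$, up to powers of $\ln\kappa$ and constants that depend on the network. Then, the exponent $n$ is shown to be optimal on every such graph: for large $\kappa$ and small $\theta/L$, a smooth game has a periodic solution that attains the bound without the logarithms. Lastly, the Jacobian of the pseudo-gradient is allowed to grow like the power $\alpha$ of the pseudo-gradient's norm. Global convergence for all large gains persists if $\alpha<1/(n+1)$. For $N\ge4$ it can fail if $\alpha>1/n$. The critical growth exponent is thus asymptotic to $2/N$; its exact value is left open.
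\end{abstract}

\section{Introduction}

In distributed Nash equilibrium seeking, players who hear only from their neighbors must reach an equilibrium that depends on everyone's actions. A standard design lets each player estimate all actions by consensus and follow its own gradient at the estimate \cite{YeHu,Gadjov,DePersis}. Ye \cite{Ye} adapted this design to bounded inputs by saturating each gradient. For first-order players in a strongly monotone game, \cite[Theorem 2]{Ye} gives global asymptotic stability when the consensus gain is large and the Hessian entries are bounded. High-order players, directed graphs and adaptive gains were later treated in \cite{YeDingXu}, with a different strategy and again with globally Lipschitz gradients. These works do not describe the global behavior of the strategy of \cite{Ye} when either condition is dropped.

Both questions concern robustness. Bounded speeds keep the estimation errors bounded, so one must find how strongly saturated gradient play amplifies a bounded error. Finite-gain estimates for neutrally stable linear systems with saturated feedback go back to \cite{Liu}. The closest result known to us is the cycling theorem of Harks, as stated in \cite[Theorem 3]{Harks}. It bounds inexact greedy recursions driven by a coercive linear map, with an unquantified constant that depends on the map. Related effects occur for fictitious play in zero-sum matrix games. There, Robinson's induction \cite{Robinson} gives a rate that deteriorates with the dimension \cite{Shapiro}, and slow examples were constructed in \cite{DP,Wang,ALW}. We borrow two ideas from that literature: induction on the coordinates that can still switch, and nesting fast cycles inside slow ones.

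The present problem has two further difficulties. Robinson's induction loses a factor of the condition number $\kappa$ for each player, whereas the true loss is one factor for each \emph{pair} of players. Moreover, a lower bound cannot choose the errors freely, because the consensus protocol generates them. With $n=\lfloor N/2\rfloor$, the contributions for strongly monotone games with $N$ scalar first-order players on a connected undirected graph are as follows.

1). For $L$-Lipschitz pseudo-gradients, saturated gradient play amplifies bounded gradient errors by at most $\kappa^n$, up to logarithms and constants depending on $N$. Hence the strategy of \cite{Ye} is ultimately bounded for every positive gain (Theorems \ref{t1} and \ref{t2}).

2). The exponent $n$ is attained by periodic solutions of that strategy on every graph, when $\kappa$ is large and the gain is at most a small multiple of $L$ (Theorem \ref{t3}).

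3). Bounded Hessians in \cite[Theorem 2]{Ye} can be replaced by growth with any exponent below $1/(n+1)$ in the norm of the pseudo-gradient. For $N\ge4$, no exponent above $1/n$ is admissible (Theorems \ref{t4} and \ref{t5}).

\textbf{Notations:} The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $|J|$ is the length of an interval $J$, and $DW$ is the Jacobian of a map $W$. The saturation is $\rho_{\U}(v)=\sgn(v)\min\{|v|,\U\}$. Empty products equal $1$, and smooth means $\mathcal C^\infty$. Unless stated otherwise, $C$, $c$ and the constants in $O(\cdot)$ are positive and depend only on $N$, the graph and the weights $\bar\theta_{ij}$ below.

\section{Problem Formulation}

There are $N\ge2$ players with dynamics $\dot x_i=u_i$, where $x_i\in\mathbb R$ and $|u_i|\le\U$. Player $i$ has cost $f_i(\x)$. Let $F_i=\partial f_i/\partial x_i$, let $F=[F_1,\dots,F_N]^T$ be the pseudo-gradient, and let $H=DF$. The strategy of \cite{Ye} is
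\begin{equation}\label{sys}
\begin{aligned}
\dot x_i&=-\rho_{\U}\big(F_i(\y_i)\big),\\
\dot y_{ij}&=-\theta\bar\theta_{ij}\Big(\sum_{k=1}^Na_{ik}(y_{ij}-y_{kj})+a_{ij}(y_{ij}-x_j)\Big).
\end{aligned}
\end{equation}
Here $\y_i=[y_{i1},\dots,y_{iN}]^T$ is player $i$'s estimate of $\x$, $[a_{ij}]$ is the adjacency matrix of the communication graph, the weights $\bar\theta_{ij}>0$ are fixed, and $\theta>0$ is the gain. We write $\tilde\y$ for the stacked errors $\y_i-\x$, and $n=\lfloor N/2\rfloor$ throughout. Each result uses some of the following conditions.

\begin{Assumption}\label{a1}
Every $f_i$ is twice continuously differentiable.
\end{Assumption}
\begin{Assumption}\label{a2}
The communication graph is connected and undirected.
\end{Assumption}
\begin{Assumption}\label{a3}
For some $m>0$, $(\x-\x')^T(F(\x)-F(\x'))\ge m\|\x-\x'\|^2$ for all $\x,\x'$.
\end{Assumption}
\begin{Assumption}\label{a4}
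$\|H(\x)\|\le L$ for all $\x$. The condition number is $\kappa=L/m$.
\end{Assumption}
\begin{Assumption}\label{a5}
For some $L_0>0$ and $\alpha\ge0$, $\|H(\x)\|\le L_0(1+\|F(\x)\|)^\alpha$ for all $\x$.
\end{Assumption}

\begin{Remark}
Assumptions \ref{a1}--\ref{a4} are those of \cite{Ye}. Under Assumptions \ref{a1} and \ref{a3}, the unique Nash equilibrium $\x^*$ is the zero of $F$ \cite{FP}, and $m\|\x-\x^*\|\le\|F(\x)\|$. Assumption \ref{a5} therefore holds whenever $\|H(\x)\|$ grows at most like $\|\x\|^\alpha$. Conditions of this type are known as generalized smoothness \cite{Zhang,Vankov}. Every smooth map $F$ is the pseudo-gradient of the game $f_i(\x)=\int_0^{x_i}F_i(v,\x_{-i})dv$, so our examples specify only $F$.
\end{Remark}

We need two standard properties of the estimator.

\begin{Lemma}\label{l1}
Let Assumption \ref{a2} hold, and let the estimator in \eqref{sys} be driven by any Lipschitz curve $\x$ with $|\dot x_i|\le\U$. Then
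\begin{equation}\label{err}
\|\tilde\y(t)\|\le Ce^{-c\theta t}\|\tilde\y(0)\|+C\U/\theta .
\end{equation}
Moreover, there are exponentially decaying probability densities $\Phi_{ij}$ on $[0,\infty)$, determined by the graph and the weights, such that for periodic $\x$ the estimator has the periodic solution
\begin{equation}\label{conv}
y_{ij}(t)=\int_0^\infty\Phi_{ij}(t')\,x_j(t-t'/\theta)\,dt' .
\end{equation}
\end{Lemma}
\begin{Proof}
Let $\mathcal L$ be the Laplacian and $\mathcal M_j=\diag_i\{\bar\theta_{ij}\}(\mathcal L+\diag_i\{a_{ij}\})$. The vector $v=[y_{1j},\dots,y_{Nj}]^T$ obeys $\dot v=-\theta\mathcal M_j(v-x_j\mathbf 1)$. Both factors of $\mathcal M_j$ are symmetric positive definite, so $-\mathcal M_j$ is Hurwitz. Variation of constants gives \eqref{err}, and gives \eqref{conv} with $\Phi_{ij}(t)=(e^{-\mathcal M_jt}\mathcal M_j\mathbf 1)_i$. This function has integral $1$. It is nonnegative because $\mathcal M_j\mathbf 1\ge0$ and $-\mathcal M_j$ has nonnegative off-diagonal entries.
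\end{Proof}

We denote the mean of $\Phi_{ij}$ by $\lambda_{ij}>0$ and call it a lag.

\section{Main Results}

We first study saturated gradient play with bounded errors. The estimate is then applied to \eqref{sys} with an arbitrary gain, and finally to games with unbounded Hessians.

\subsection{Saturated gradient play with inexact gradients}

For $\delta>0$, call a Lipschitz curve $\x(t)$ a \emph{$\delta$-play} if, for almost every $t$ and every $i$,
\begin{equation}\label{play}
|\dot x_i|\le\U,\qquad\text{and}\qquad \dot x_i=-\U\sgn F_i(\x)\ \text{ whenever }|F_i(\x)|\ge\delta .
\end{equation}
Every solution of $\dot x_i=-\rho_{\U}(F_i(\x)+d_i(t))$ with $|d_i|\le\delta-\U$ is a $\delta$-play.

Let Assumptions \ref{a1} and \ref{a3} hold, fix a $\delta$-play along which $\|H\|\le L$, and let $\kappa=L/m$. Put $g=F(\x)/\delta$ and $s=-\dot\x/\U$, and then measure time in units of $\delta/(\sqrt NL\U)$. Each $g_j$ is now $1$-Lipschitz. With $\epsilon=1/(\sqrt N\kappa)$, Assumption \ref{a3} gives, for each interval $J=[a,b]$,
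\begin{equation}\label{mono}
(g(b)-g(a))^T\int_Js\,dt\le-\epsilon\Big\|\int_Js\,dt\Big\|^2 .
\end{equation}
For $\sigma=\pm1$, define
\[
\gamma(J)=\|g(b)\|_1-\|g(a)\|_1+\epsilon|J|,\qquad
\tau_j^\sigma(J)=\int_J(1-\sigma s_j)dt,\qquad \tau_j=\min\{\tau_j^+,\tau_j^-\}.
\]
We call $\gamma(J)$ the \emph{rise} of $J$. It is additive over adjacent intervals and is at most $(N+1)|J|$. Since $\tau_j^+(J)+\tau_j^-(J)=2|J|$,
\begin{equation}\label{prod}
|J|\,\tau_j(J)\le\tau_j^+(J)\tau_j^-(J)\le2|J|\,\tau_j(J).
\end{equation}

Player $j$ is \emph{locked} on $J$ if, for some $\sigma$, $\sigma g_j\ge1$ throughout $J$. Then $s_j=\sigma$, $\tau_j^\sigma(J)=0$ and $\tau_j^{-\sigma}(J)=2|J|$. Let $\sigma_j(t)$ be the sign of $g_j(t)$, taken as $+1$ at zero. We have
\[
\sum_j|g_j(t)|\,\tau_j^{\sigma_j(t)}(J)=|J|\,\|g(t)\|_1-g(t)^T\int_Js .
\]
If some player is locked on $J$, then $\|\int_Js\|\ge|J|$, and \eqref{mono} yields
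\begin{equation}\label{basic}
\sum_j|g_j(b)|\,\tau_j^{\sigma_j(b)}(J)\ \ge\ |J|\gamma(J)+\sum_j|g_j(a)|\,\tau_j^{\sigma_j(a)}(J).
\end{equation}
Locked players contribute nothing to either sum.

We will cut intervals into \emph{windows}. Suppose thresholds $h_j^\sigma\in[2,\infty]$ are given and that, at each time in an interval, some pair $(j,\sigma)$ satisfies $\sigma g_j\ge h_j^\sigma$. At the left end, choose such a pair as the \emph{leader}. End the window when $\sigma g_j$ first falls to $h_j^\sigma/2$, choose a new leader, and continue to the end of the interval. The leader is locked on its window. Every window but the last has length at least $h_j^\sigma/2\ge1$, so there are finitely many.

A window is \emph{inner} if it is neither first nor last. Let $K$ be inner with leader $(j,\varsigma)$, and let its predecessor $K^-$ have leader $(k,\varsigma')$. At the left end of $K$ we have $\varsigma'g_k=h_k^{\varsigma'}/2$, so $k\ne j$. Moreover,
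\begin{equation}\label{win}
\tau_j^{-\varsigma}(K)\ge h_j^\varsigma,\qquad \tau_k^{-\varsigma'}(K^-)\ge h_k^{\varsigma'} .
\end{equation}
These two inequalities allow the cost of an induction step to be charged to either of two players. The next lemma uses this choice to split the players into two groups, each of which bounds the rise on its own.

Fix $T\ge1$, and write $X\lesssim Y$ if $X\le C(1+\ln T)^CY$ with $C$ depending only on $N$. For $\gamma(J)>0$, let
\[
\omega_j(J)=1+\tau_j(J)/\gamma(J),\qquad \Pi_A(J)=\prod_{j\in A}\omega_j(J).
\]

\begin{Lemma}\label{l2}
Let $J=[a,b]$ satisfy $|J|\le T$ and $\gamma=\gamma(J)>0$. Let $I$ be a proper subset of the players such that all players outside $I$ are locked on $J$. Then $I\neq\emptyset$. For each $i\in I$, with $h=|g_i(a)|$ and $\sigma=\sigma_i(a)$, the set $I$ can be split into disjoint sets $A\ni i$ and $B$ such that
\begin{equation}\label{three}
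\gamma\lesssim\Pi_A(J),\qquad \gamma\lesssim\Pi_B(J),\qquad
\frac{\gamma h}{h+\tau_i^{-\sigma}(J)}\lesssim\Pi_{A\setminus\{i\}}(J).
\end{equation}
The fraction is read as $0$ if $h=0$.
\end{Lemma}
\begin{Proof}
If $I=\emptyset$, then \eqref{basic} gives $\gamma\le0$. We proceed by induction on $|I|$. There are fewer than $N$ steps, so the constants depend only on $N$. If $\gamma\le16N$, any splitting works. Assume $\gamma>16N$.

\emph{Step 1: Reduction.} Let $a'$ be the last time in $J$ with $\gamma([a,a'])=\gamma/2$, and put
\[
\Delta(t)=\gamma\,(t-a)/2+h\,\tau_i^\sigma([a,t]).
\]
Applying \eqref{basic} to $[a,t]$ gives
\begin{equation}\label{high}
\sum_{j\in I}|g_j(t)|\,\tau_j^{\sigma_j(t)}([a,t])\ge\Delta(t),\qquad t\in[a',b].
\end{equation}
The function $\Delta$ is continuous and increasing. Since $a'-a\ge\gamma/(2N+2)$, we have $\Delta(a')\ge1$. Also $\Delta(b)\le CT^2$, because $\tau_i^\sigma(J)=0$ unless $h\le1+T$. Hence $[a',b]$ splits into at most $C(1+\ln T)$ intervals on each of which $\Delta$ at most doubles. One of them, $J'=[a'',b'']$, satisfies $\gamma\lesssim\gamma(J')$.

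Put $J^*=[a,b'']$ and $E=\Delta(a'')/|J^*|$. Since $\Delta(b'')\le2\Delta(a'')$,
\begin{equation}\label{E}
\gamma+h\,\tau_i^\sigma(J^*)/|J^*|\le4E .
\end{equation}
Let $\omega_j^*=1+\tau_j(J^*)/\gamma\le\omega_j(J)$ and $\Pi_A^*=\prod_{j\in A}\omega_j^*$. It suffices to find a splitting with $i\in A$ and
\begin{equation}\label{claim}
E\lesssim\Pi_A^*,\qquad\gamma\lesssim\Pi_B^* .
\end{equation}
Indeed, the first two bounds in \eqref{three} then follow from \eqref{E}. The third follows because \eqref{prod} and \eqref{E} give, for $h>0$,
\[
\omega_i^*\frac{\gamma h}{h+\tau_i^{-\sigma}(J)}\le\gamma+\frac{h\,\tau_i(J^*)}{h+\tau_i^{-\sigma}(J^*)}\le4E .
\]

\emph{Step 2: Windows.} For $j\in I$, set $h_j^\varsigma=E|J^*|/(N\tau_j^\varsigma(J^*))$. The threshold is infinite if the denominator vanishes or $j\notin I$. All thresholds are at least $E/(2N)\ge2$. By \eqref{high}, $J'$ can be cut into windows with these thresholds. For each finite threshold, \eqref{prod} gives
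\begin{equation}\label{key}
E\,\tau_j^{-\varsigma}(J^*)\le2N\gamma\,\omega_j^*\,h_j^\varsigma .
\end{equation}
At least a third of $\gamma(J')$ comes from the first window, from the last window, or from the inner windows together.

\emph{Step 3: The first or last window.} Suppose such a window $K$, with leader $(j,\varsigma)$, has $\gamma(K)\ge\gamma(J')/3$. Then $\omega_l(K)\lesssim\omega_l^*$ for all $l$. The induction hypothesis on $K$ splits $I\setminus\{j\}$ into $A'$ and $B'$ with $\gamma\lesssim\Pi_{A'}^*$ and $\gamma\lesssim\Pi_{B'}^*$.

Since $\tau_j^\varsigma(J^*)>0$, the function $\varsigma g_j$ is below $1$ somewhere in $J^*$. It also reaches $h_j^\varsigma$ there, so it is at least $1$ for a time $h_j^\varsigma-1\ge h_j^\varsigma/2$. Thus $\tau_j^{-\varsigma}(J^*)\ge h_j^\varsigma$, and \eqref{key} gives $E\le2N\gamma\omega_j^*$. Name the two sets so that $i\in A'\cup\{j\}$. Then $A=A'\cup\{j\}$ and $B=B'$ satisfy \eqref{claim}.

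\emph{Step 4: The inner windows.} In the remaining case, give each inner window the positive weight
\[
\mu(K)=\sum_{l}\sum_{\varsigma=\pm1}\tau_l^\varsigma(K^-\cup K)/\tau_l^\varsigma(J^*),
\]
omitting terms with zero denominator. The weights sum to at most $4N$. Hence some inner window has $\gamma(K)\ge\gamma(J')\mu(K)/(12N)$, and therefore
\begin{equation}\label{share}
\gamma\,\tau_l^\varsigma(K^-\cup K)\lesssim\gamma(K)\,\tau_l^\varsigma(J^*)\qquad\text{for all }l,\varsigma .
\end{equation}
In particular, $\omega_l(K)\lesssim\omega_l^*$. Let $(j,\varsigma)$ and $(k,\varsigma')$ lead $K$ and $K^-$, and let $h'=h_k^{\varsigma'}/2$ be the value of $|g_k|$ at the left end of $K$. By \eqref{win} and \eqref{share},
\[
\gamma h_j^\varsigma\lesssim\gamma(K)\tau_j^{-\varsigma}(J^*),\qquad
\gamma\big(h'+\tau_k^{-\varsigma'}(K)\big)\lesssim\gamma(K)\tau_k^{-\varsigma'}(J^*).
\]
Combining each of these with \eqref{key},
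\[
E\lesssim\omega_j^*\,\gamma(K),\qquad
E\lesssim\omega_k^*\,\frac{\gamma(K)h'}{h'+\tau_k^{-\varsigma'}(K)} .
\]
Apply the induction hypothesis to $K$, the set $I\setminus\{j\}$ and the player $k$, obtaining $A'\ni k$ and $B'$. The second and third bounds in \eqref{three} give $E\lesssim\Pi^*_{B'\cup\{j\}}$ and $E\lesssim\Pi^*_{A'}$. Let $A$ be whichever of $A'$ and $B'\cup\{j\}$ contains $i$, and let $B$ be the other. Since $\gamma\le4E$, \eqref{claim} holds.
\end{Proof}

\begin{Theorem}\label{t1}
Suppose that Assumptions \ref{a1} and \ref{a3} hold. Let $\x$ be a $\delta$-play on $[0,t]$ along which $\|H\|\le L$, and let $\kappa=L/m$. Then, in the original units,
\[
\|F(\x(t))\|_1\le\max\{\|F(\x(0))\|_1-m\U t/2,\,0\}+\Gamma(\kappa)\,\delta,
\]
where $\Gamma(\kappa)=C\kappa^n(1+\ln\kappa)^C$ and $C$ depends only on $N$.
\end{Theorem}
\begin{Proof}
Use the normalized variables. Call an interval $K$ \emph{bad} if some player is locked on it and $\gamma(K)>\epsilon|K|/2$. Then $\omega_j(K)\le1+2/\epsilon\le C\kappa$ for every $j$. Lemma \ref{l2} with $T=\max\{|K|,1\}$ gives $|K|\le C\kappa^{N+1}(1+\ln T)^C$, so $|K|\le C\kappa^{N+2}$. We may thus use $T=C\kappa^{N+2}$ for all bad intervals. One of the sets $A,B$ has at most $n$ elements, so every bad interval has $\gamma(K)\lesssim\kappa^n$.

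Let $h_0\ge2$, and consider an interval $[a,b]$ on which $\|g\|_\infty\ge h_0$. Cut it into windows with all thresholds equal to $h_0$. Suppose an inner window $K$ is bad. Since $|K|\ge h_0/2$,
\[
\gamma(K)\ \ge\ \frac{\gamma(K)\,h_0/2}{h_0/2+2|K|}\ \ge\ \frac{\epsilon h_0}{12}.
\]
Apply Lemma \ref{l2}, taking for $I$ all players except the leader of $K$, and for $i$ the leader of $K^-$. The sets $A\setminus\{i\}$ and $B$ have $N-2$ elements in total, so one has at most $n-1$. Hence $\epsilon h_0\lesssim\kappa^{n-1}$, that is, $h_0\lesssim\kappa^n$.

Choose $h_0=C\kappa^n(1+\ln\kappa)^C$ so large that this is impossible and that every bad interval has rise at most $h_0$. Only the first and last windows can then be bad, so
\[
\|g(b)\|_1\le\|g(a)\|_1-\epsilon(b-a)/2+2h_0 .
\]
If $\|g\|_\infty\ge h_0$ on all of $[0,t]$, take $a=0$ and $b=t$. Otherwise, take for $a$ the last time in $[0,t]$ with $\|g\|_\infty\le h_0$, which gives $\|g(t)\|_1\le(N+2)h_0$. Restoring the units completes the proof.
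\end{Proof}

\subsection{Consensus-based seeking with an arbitrary gain}

\subsubsection{An ultimate bound}

\begin{Theorem}\label{t2}
Suppose that Assumptions \ref{a1}--\ref{a4} hold. For every $\theta>0$, every solution of \eqref{sys} is bounded, and
\[
\limsup_{t\to\infty}\|F(\x(t))\|\le C\kappa^n(1+\ln\kappa)^C\,(1+L/\theta)\,\U .
\]
\end{Theorem}
\begin{Proof}
Solutions exist for all $t\ge0$, since $\dot\x$ is bounded and the estimator is linear. By \eqref{err}, after a finite time $|F_i(\y_i)-F_i(\x)|\le CL\U/\theta$. From then on, $\x$ is a $\delta$-play with $\delta=\U+CL\U/\theta$, and Theorem \ref{t1} applies. Boundedness follows from $m\|\x-\x^*\|\le\|F(\x)\|$ and \eqref{err}.
\end{Proof}

\subsubsection{A matching lower bound}

We arrange the players in $n$ oscillating pairs. The estimation lag drives the first pair. Each pair delays the turns of the next one, whose amplitude is larger by a factor of order $\kappa$.

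If $N$ is odd, the last player is given $F_N=mx_N$. Its action and all estimates of that action remain zero, while it still relays the other estimates. In all constructions we therefore display only $2n$ coordinates, named $p_1,\dots,p_n,q_1,\dots,q_n$. Let $\pi$ be the projection onto $(p_n,q_n)$.

We use a small constant $\eta>0$ and a parameter $\varepsilon\in(0,\eta]$, which is taken sufficiently small after $\eta$ is fixed. In the next two lemmas, constants in $O(\cdot)$ are independent of both. Let $Q$ be the $n\times n$ matrix with $1$ on the diagonal, $\eta$ on the superdiagonal and zeros elsewhere. Put
\[
S=\begin{bmatrix}0&Q\\-Q^T&0\end{bmatrix},\qquad
P=\begin{bmatrix}I&0\\0&Q^TQ\end{bmatrix},\qquad G(\xi)=(S+\varepsilon P)\xi .
\]
With $z_j=q_j+\eta q_{j+1}$ and $q_{n+1}=p_0=z_0=0$, the components of $G$ are
\begin{equation}\label{G}
G_{p_j}=z_j+\varepsilon p_j,\qquad G_{q_j}=-p_j-\eta p_{j-1}+\varepsilon(z_j+\eta z_{j-1}).
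\end{equation}
Let $\lambda_p$ be the lag with which player $p_1$ estimates $q_1$, and $\lambda_q$ the lag with which player $q_1$ estimates $p_1$. Define amplitudes and offsets by
\begin{equation}\label{amp}
\begin{gathered}
r_0=\frac{\lambda_p+\lambda_q}{\eta},\qquad r_j=\frac{\eta\,r_{j-1}}{2\varepsilon(n+1-j)}\quad(1\le j\le n),\\
e_1=\lambda_p-\varepsilon r_1,\quad d_1=\lambda_q-\varepsilon r_1,\qquad
e_j=-\varepsilon r_j,\quad d_j=\eta r_{j-1}-\varepsilon r_j\quad(j\ge2).
\end{gathered}
\end{equation}
Then $d_j$, $e_j$ and $\eta r_{j-1}$ are $O(\varepsilon r_j)$, and
\begin{equation}\label{bal}
d_n+e_n=0,\qquad d_j+e_j=\eta r_j^2/r_{j+1}\quad(j<n).
\end{equation}
A function with slopes $\pm1$ is said to \emph{turn to} $\varsigma$ when its slope changes to $\varsigma$.

\begin{Lemma}\label{l3}
For small $\eta$ and then small $\varepsilon$, there is a continuous, piecewise linear, $4r_n$-periodic curve $\bar\xi=(p,q)$, with all slopes $\pm1$, such that for every $j$:
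\begin{enumerate}
\item[(i)] The turns of $p_j$ and $q_j$ alternate at intervals of $r_j(1+O(\eta))$, and $q_j$ always turns to the current slope of $p_j$.
\item[(ii)] When $p_j$ turns to $\varsigma$, we have $z_j=-\varsigma e_j$ and $p_j=-\varsigma r_j(1+O(\eta))$.
\item[(iii)] When $q_j$ turns to $\varsigma$, we have $p_j=\varsigma d_j+O(\eta\varepsilon r_j)$ and $z_j=-\varsigma r_j(1+O(\eta))$. If $j\ge2$, also $p_{j-1}=-\varsigma r_{j-1}$.
\item[(iv)] In one period, $\pi\bar\xi$ goes once around the rectangle with vertices $\pm(r_n,e_n)$ and $\pm(e_n,r_n)$.
\end{enumerate}
\end{Lemma}
\begin{Proof}
Let $p_n$ be the triangle wave between $\pm r_n$. When it turns to $\varsigma$, start from $q_n=-\varsigma e_n$. Take $\dot q_n=-\varsigma$ for a time $r_n-e_n$, and $\dot q_n=\varsigma$ for a time $r_n+e_n$. By \eqref{bal}, this gives all the assertions about $p_n$ and $q_n$.

Suppose that pair $j+1$ has been constructed, and write $r=r_j$, $e=e_j$. Consider an interval between consecutive turns of $q_{j+1}$. Let $\dot q_{j+1}=\sigma$ on it; its length is $T=2r_{j+1}(1+O(\eta))$. We will move $(p_j,z_j)$ from $-\sigma(r,e)$ to $\sigma(r,e)$ in exactly this time.

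Use an odd number $M$ of strokes. In stroke $k$, let $\dot p_j=\varsigma_k=(-1)^{k-1}\sigma$, and put $\eta_k=(-1)^{k-1}\eta$. For a number $b_k$ chosen below, take
\[
\dot q_j=-\varsigma_k\ \text{ for a time }(1+\eta_k)b_k-e,\qquad\text{then}\qquad
\dot q_j=\varsigma_k\ \text{ for a time }(1-\eta_k)b_k+e .
\]
As $\dot z_j=\dot q_j+\eta_k\varsigma_k$, the stroke takes $z_j$ from $-\varsigma_ke$ to $\varsigma_ke$, whatever $b_k$ is.

Write $\varsigma_k(v_k-e)$ for the value of $p_j$ when $q_j$ turns in stroke $k$. Then $v_1=(1+\eta)b_1-r$ and $v_k+v_{k+1}=(1-\eta_k)(b_{k+1}-b_k)$. Thus the $v_k$ can be prescribed by taking
\begin{equation}\label{bk}
b_k=\frac r{1+\eta}+\frac2{1-\eta^2}\sum_{l<k}v_l+\frac{v_k}{1+\eta_k}.
\end{equation}
The final value of $\sigma p_j$ is
\[
v_M+(1-\eta)b_M=\frac{(1-\eta)r+2\sum_kv_k}{1+\eta},
\]
which equals $r$ if $\sum_kv_k=\eta r$. We therefore choose
\[
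v_k=\frac{\eta r}M\big(1+\zeta\sgn(M+1-2k)\big),
\]
where $\sgn0=0$ and $M$ is an odd integer nearest to $(1-\eta^2)T/(2r)$. Note that $M$ is of order $\eta/\varepsilon$.

By \eqref{bk}, the total duration $2\sum_kb_k$ is affine in $\zeta$. At $\zeta=0$ it equals $2Mr/(1-\eta^2)+O(r)=T+O(r)$. Its slope is at least $\eta rM/2$ for large $M$, because $\sum_l(M-l)\sgn(M+1-2l)=(M^2-1)/4$. Hence the duration equals $T$ for some $\zeta=O(1/(\eta M))$, and $|\zeta|\le\eta$ for small $\varepsilon$.

The $v_k$ are now positive with sum $\eta r$, so $b_k=r(1+O(\eta))$. By \eqref{bal}, $v_k=(d_j+e_j)(1+O(\eta))$. This proves the assertions about $p_j$ and $z_j$, and the last assertion of (iii) for $j+1$. The final state is the required initial state of the next interval, and $q_j$ does not turn at the junction. Making the same choices in each period renders $p_j$, $z_j$ and $q_j=z_j-\eta q_{j+1}$ periodic.
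\end{Proof}

This curve satisfies the closed-loop equations only approximately. To obtain an exact solution, we correct the game slightly near each turn, using the position of the slowest pair to identify the turn.

\begin{Lemma}\label{l4}
Let Assumption \ref{a2} hold. There are positive constants $\eta,\varepsilon_0,\Lambda_0,c_0$, depending only on the graph and the weights, such that the singular values of $S$ and the eigenvalues of $P$ lie in $[3/4,5/4]$, and the following holds. Let $\theta>0$, $0<\varepsilon\le\varepsilon_0$ and $\ell\ge\Lambda_0\theta$, and put $R=c_0\varepsilon^{-n}\U/\theta$. There is a smooth map $W$ with $\|DW\|\le\ell\varepsilon/4$, vanishing unless $R/5\le\|\pi\x\|\le2R$, such that for
\begin{equation}\label{game}
F(\x)=\ell S\x+\ell\varepsilon P\x+W(\x)
\end{equation}
the system \eqref{sys} has a periodic solution on which $\x$ and all $\y_i$ stay in
\[
\Omega(R)=\{\x:\ R/2\le\|\pi\x\|\le\|\x\|\le2R\}.
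\]
\end{Lemma}
\begin{Proof}
Measure time in units of $1/\theta$ and actions in units of $\U/\theta$. Put $\Lambda=\ell/\theta$, $\Lambda_0=3/\eta$ and $W(\x)=(\ell\U/\theta)w(\theta\x/\U)$. We need a periodic $\xi$ with
\begin{equation}\label{norm}
\dot\xi_i=-\rho_1\big(\Lambda(G_i(\y_i)+w_i(\y_i))\big),
\end{equation}
where $\y$ is obtained from $\xi$ by \eqref{conv} with $\theta=1$.

\emph{Step 1: Estimates near the reference curve.} Let $t_{ik}$ be the turning times of $\bar\xi_i$. Let $\mathcal K$ be the set of $4r_n$-periodic curves $\xi$ with $1$-Lipschitz components such that $\xi_i=\bar\xi_i$ outside the intervals $(t_{ik}-\eta,t_{ik}+\eta)$. It is nonempty, convex and compact in the uniform norm. For $\xi\in\mathcal K$, \eqref{conv} gives $|\dot y_{il}|\le1$ and $y_{il}=\bar\xi_l+O(1)$. Put $\hat g_i(t)=G_i(\y_i(t))$.

Let player $i$ belong to pair $j$, let $i'$ be its partner, and suppose $\bar\xi_i$ turns to $\varsigma$ at $t_{ik}$. By Lemma \ref{l3}(i), $\xi_{i'}$ is affine within $3r_j/4$ of $t_{ik}$, and its term in \eqref{G} has slope $-\varsigma$. All other coefficients of $G_i$ are $O(\eta)$. The densities decay exponentially and $r_j\to\infty$ as $\varepsilon\to0$. Consequently,
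\begin{equation}\label{slope}
1/2\le-\varsigma\,\dot{\hat g}_i(t)\le2\qquad\text{for }|t-t_{ik}|\le r_j/8,
\end{equation}
and $\hat g_i(t_{ik})=G_i(\bar\xi(t_{ik}))+\varsigma\lambda_{ii'}+O(\eta)$.

Substitute Lemma \ref{l3}(ii)--(iii) and \eqref{amp} into \eqref{G}. Up to an error $O(\eta\varepsilon r_j)$, the value $G_i(\bar\xi(t_{ik}))$ is $-\varsigma\lambda_{ii'}$ for $j=1$ and $0$ for $j\ge2$. Now $\varepsilon r_1=(\lambda_p+\lambda_q)/(2n)$ is a constant, while $\eta\varepsilon r_j\to\infty$ for $j\ge2$. In both cases,
\begin{equation}\label{small}
\hat g_i(t_{ik})=O(\eta\varepsilon r_j).
\end{equation}

At all times, $\hat g_i$ differs by $O(\varepsilon r_j)$ from the reference value of $z_j$ if $i$ is $p_j$, and of $-p_j$ if $i$ is $q_j$. Between consecutive turns of player $i$, this reference value times $-\dot{\bar\xi}_i$ is a tent function, with slopes $\pm1+O(\eta)$ and end values $O(\varepsilon r_j)$. Thus
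\begin{equation}\label{far}
-\dot{\bar\xi}_i(t)\,\hat g_i(t)\ge r_j/10\qquad\text{if }|t-t_{ik}|\ge r_j/8\text{ for all }k .
\end{equation}

\emph{Step 2: The turns.} For each turn, choose $c_{ik}$ such that
\[
\int_{t_{ik}-\eta}^{t_{ik}+\eta}\rho_1\big(\Lambda(\hat g_i(t)+c_{ik})\big)dt=0 .
\]
The integral is continuous and nondecreasing in $c_{ik}$, and ranges from $-2\eta$ to $2\eta$. At a root, $\hat g_i+c_{ik}$ vanishes at an interior time $t'$, so the integral is strictly increasing there. Hence $c_{ik}$ is unique and depends continuously on $\xi$. By \eqref{slope} and \eqref{small}, $c_{ik}=O(\eta\varepsilon r_j)$.

By \eqref{slope}, the integrand has opposite signs on the two sides of $t'$, and is saturated at distances of at least $2/\Lambda$ from $t'$. A zero integral therefore forces $|t'-t_{ik}|\le1/\Lambda$. As $3/\Lambda\le\eta$,
\begin{equation}\label{mid}
-\rho_1\big(\Lambda(\hat g_i(t)+c_{ik})\big)=\dot{\bar\xi}_i(t)\qquad\text{for }\eta\le|t-t_{ik}|\le r_j/8 .
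\end{equation}
Define a new curve whose $i$th component has derivative $-\rho_1(\Lambda(\hat g_i+c_{ik}))$ on $(t_{ik}-\eta,t_{ik}+\eta)$ and equals $\bar\xi_i$ elsewhere. This is consistent because $\bar\xi_i(t_{ik}-\eta)=\bar\xi_i(t_{ik}+\eta)$. We have defined a continuous self-map of the compact convex set $\mathcal K$, and by Schauder's theorem it has a fixed point $\xi$. Fix this curve and its constants $c_{ik}$.

\emph{Step 3: The correction.} Fix a smooth $\varphi:\mathbb R^2\to[0,1]$ that equals $1$ on the disc of radius $1/4$ and vanishes outside the disc of radius $1/2$. For player $i$ in pair $j$, let
\[
w_i(\xi)=\sum_kc_{ik}\,\varphi\big((\pi\xi-\pi\bar\xi(t_{ik}))/r_j\big),
\]
where the sum covers one period. The curve $\pi\bar\xi$ travels at speed $\sqrt2$ around a rectangle whose side ratio tends to $1$ as $\varepsilon\to0$. So $\|\pi\bar\xi(t)-\pi\bar\xi(t')\|$ is at least $0.7$ times the distance between $t$ and $t'$ modulo the period. The turns of player $i$ are at least $1.5r_j$ apart, so the summands have disjoint supports. Hence $|w_i|=O(\eta\varepsilon r_j)$ and $\|Dw\|=O(\eta\varepsilon)$. We fix $\eta$ small enough that $\|Dw\|\le\varepsilon/4$ and that $S$ and $P$ satisfy the stated bounds.

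If $|t-t_{ik}|\le r_j/8$, then $\|\pi\y_i(t)-\pi\bar\xi(t_{ik})\|\le\sqrt2r_j/8+O(1)<r_j/4$, so $w_i(\y_i(t))=c_{ik}$. At these times, \eqref{norm} follows from the fixed-point property and \eqref{mid}. At all other times it follows from \eqref{far} and the bound on $|w_i|$.

Finally, $0.7r_n\le\|\pi\bar\xi\|\le\|\bar\xi\|\le1.5r_n$, since $q=Q^{-1}z$ and $r_j/r_n\to0$ for $j<n$. This gives the assertions about the support of $W$ and about $\Omega(R)$, with $R=r_n\U/\theta$. By \eqref{amp}, $c_0=(\lambda_p+\lambda_q)\eta^{n-1}/(2^nn!)$.
\end{Proof}

\begin{Theorem}\label{t3}
Suppose that Assumption \ref{a2} holds. There are $c,\kappa_0>0$ with the following property. For all $\U,m,L>0$ with $\kappa=L/m\ge\kappa_0$ and all $0<\theta\le cL$, there is a smooth game satisfying Assumptions \ref{a3} and \ref{a4} for which \eqref{sys} has a periodic solution with
\[
\|F(\x(t))\|\ge c\,\kappa^nL\U/\theta,\qquad\|\x(t)-\x^*\|\ge c\,\kappa^n\U/\theta\qquad\text{for all }t .
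\]
\end{Theorem}
\begin{Proof}
Apply Lemma \ref{l4} with $\ell=L/2$ and $\varepsilon=4/\kappa\le\min\{\varepsilon_0,1/6\}$. The symmetric part of $H$ is at least $\ell\varepsilon(3/4-1/4)I=mI$, and $\|H\|\le\ell(5/4+3\varepsilon/2)\le L$. Since $W(0)=0$, we have $\x^*=0$ and $\|F(\x)\|\ge\ell(3/4-3\varepsilon/2)\|\x\|\ge L\|\x\|/4$. On the periodic solution, $\|\x\|\ge R/2$.
\end{Proof}

\begin{Remark}
The periodic solution is a $\delta$-play with $\delta=O(L\U/\theta)$, so the exponent $n$ is optimal in Theorem \ref{t1} as well as in Theorem \ref{t2}. Its growth with $N$ is caused by the saturation. Without saturation, $\dot\x=-F(\x)-d(t)$ gives $\frac d{dt}\|F\|\le-m\|F\|+L\|d\|$, so errors are ultimately amplified by at most $\kappa$ in every dimension.
\end{Remark}

\begin{Remark}
The game in Theorem \ref{t3} depends on $\theta$, and the periodic solution is not claimed to be stable. For sufficiently large gains the ultimate error is zero by \cite[Theorem 2]{Ye}. We do not determine its size for gains between $cL$ and that threshold.
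\end{Remark}

\subsection{Games with unbounded Hessians}

The bound in Theorem \ref{t2} grows like $L^{n+1}$, up to logarithms. It therefore remains useful when the local Lipschitz constant grows more slowly than $\|F\|^{1/(n+1)}$ by a power.

\begin{Theorem}\label{t4}
Suppose that Assumptions \ref{a1}--\ref{a3} and \ref{a5} hold with $\alpha<1/(n+1)$. Then there is $\theta^*$ such that, for every $\theta>\theta^*$, the equilibrium $\x=\y_1=\dots=\y_N=\x^*$ of \eqref{sys} is globally asymptotically stable.
\end{Theorem}
\begin{Proof}
Here constants may also depend on $m,L_0,\alpha,\U$, but not on $\theta\ge1$ or the initial state. By \eqref{err}, there is a constant $\bar r$ such that every solution satisfies $\|\tilde\y\|\le\bar r$ after a finite time. Consider only later times.

Since $\alpha\le1$, Gr\"onwall's inequality along a segment gives
\[
1+\|F(\x')\|\le e^{L_0\|\x'-\x\|}(1+\|F(\x)\|).
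\]
Thus, if $\|F(\x)\|_1\le X$ with $X\ge1$, then $\|H\|\le L_X:=L_0(2e^{L_0\bar r}X)^\alpha$ on the ball of radius $\bar r$ about $\x$. As long as $\|F(\x)\|_1\le X$, the solution is therefore a $\delta$-play with $\delta=\U+\bar rL_X$. Because $\alpha(n+1)<1$, there is a constant $X_0\ge1$ such that
\[
\Gamma(L_X/m)(\U+\bar rL_X)\le X/4\qquad\text{for all }X\ge X_0 .
\]
Suppose that $X\ge X_0$ and $\|F(\x)\|_1\le X/2$ at some time. By Theorem \ref{t1}, the norm is at most $3X/4$ up to the first time it reaches $X$, so it never reaches $X$. By the same theorem it is eventually at most $X/4$. Halving $X$ repeatedly, we see that every solution eventually stays in
\[
\mathcal D=\{(\x,\y):\ \|F(\x)\|_1\le X_0,\ \|\tilde\y\|\le\bar r\}.
\]
This is a compact neighborhood of the equilibrium that does not depend on $\theta$.

On $\mathcal D$ we use the Lyapunov argument of \cite{Ye}. Let $v_i=\rho_{\U}(F_i(\x))$ and
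\[
V=\sum_i\int_0^{F_i(\x)}\rho_{\U}(t)dt+\sum_{i,j}(y_{ij}-x_j)^2/\bar\theta_{ij}.
\]
There $\|H(\x)\|\le L_{X_0}$ and $\|\dot\x+v\|\le L_{X_0}\|\tilde\y\|$, so
\[
\dot V\le-m\|v\|^2-c\theta\|\tilde\y\|^2+C\big(\|v\|\|\tilde\y\|+\|\tilde\y\|^2\big).
\]
For large $\theta$, this is negative definite on $\mathcal D$. As $V$ is positive definite, the equilibrium is stable and attracts every solution that stays in $\mathcal D$.
\end{Proof}

\begin{Theorem}\label{t5}
Suppose that Assumption \ref{a2} holds, $N\ge4$ and $\alpha>1/n$. Let $m,\U>0$, and let $\Theta\subset(0,\infty)$ be any nonempty countable set, such as the positive rationals. There is a single smooth game satisfying Assumptions \ref{a3} and \ref{a5} such that, for every $\theta\in\Theta$, the system \eqref{sys} has periodic solutions that stay arbitrarily far from $\x^*$.
\end{Theorem}
\begin{Proof}
We place the games of Lemma \ref{l4} on disjoint shells and join them monotonically. Constants may also depend on $m$ and $\alpha$. Let $\theta_1,\theta_2,\dots$ list each element of $\Theta$ infinitely often. Since $n\ge2$ and $\alpha>1/n$, we can fix $\nu$ with $\max\{0,1/\alpha-1\}<\nu<n-1$.

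Let $\chi$ be smooth and nondecreasing, equal to $0$ on $[0,2]$ and to $1$ on $[3,\infty)$. Put
\[
Z(\x)=\chi(\|\x\|)S\x+\psi(\|\x\|)\,\x/\|\x\|,
\]
where $\psi$ is smooth, nondecreasing, zero on $[0,1]$, and equal to a constant $\psi(4)\ge1$ on $[4,\infty)$. The Jacobian of the first term is skew-symmetric unless $2\le\|\x\|\le3$. That of the second is symmetric, with eigenvalues $\psi'(r)$ and $\psi(r)/r$ at $r=\|\x\|$. Choose $\psi$ so that both are large on $[2,3]$. Then $Z$ is monotone and has a bounded Jacobian.

Set $l_0=0$ and $\beta_1=1$. Given $l_{k-1}$ and $\beta_k$, and an integer $l_k>l_{k-1}$ to be chosen, put $\varrho_l=\beta_k2^{\nu l}$ for $l_{k-1}\le l<l_k$. With sums over this range, define
\[
\Xi_k=\psi(4)\sum_l2^l\varrho_l,\qquad
Y_k(\x)=\sum_l2^l\varrho_lZ(\x/\varrho_l)-\Xi_k\,\chi\Big(\frac{\|\x\|}{C_1\Xi_k}\Big)\frac{\x}{\|\x\|}.
\]
The constant $C_1\ge1$, independent of $k$, is so large that the Jacobian of the last term has norm at most $m$. Thus the symmetric part of $DY_k$ is at least $-mI$, and
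\[
Y_k(\x)=0\ \text{ for }\|\x\|\le\beta_k,\qquad
Y_k(\x)=(2^{l_k}-2^{l_{k-1}})S\x\ \text{ for }\|\x\|\ge4C_1\Xi_k .
\]
For large $l_k$, Lemma \ref{l4} applies with $\theta=\theta_k$, $\ell=2^{l_k}$ and $\varepsilon=4m/\ell$. It gives a map $W_k$ with $\|DW_k\|\le m$, and a radius $R_k$ proportional to $2^{nl_k}$. On the other hand, $\Xi_k\le C\beta_k2^{(1+\nu)l_k}$ and $1+\nu<n$. We can therefore choose $l_k$ such that $4C_1\Xi_k\le R_k/5$. Put $\beta_{k+1}=3R_k$ and continue. Define
\[
F(\x)=S\x+4mP\x+\sum_{k\ge1}\big(Y_k(\x)+W_k(\x)\big).
\]

Since $R_{k+1}/5\ge\beta_{k+1}=3R_k$, the sum is locally finite and the $W_k$ have disjoint supports. The symmetric parts of the $DY_k$ also have disjoint supports. The symmetric part of $H$ is therefore at least $(3m-m-m)I$, which gives Assumption \ref{a3}. Clearly $\x^*=0$. On $\Omega(R_k)$, the map $F$ equals $2^{l_k}S\x+4mP\x+W_k(\x)$. So the periodic solution of Lemma \ref{l4} is a solution for this game at gain $\theta_k$, and it satisfies $\|\x\|\ge R_k/2\to\infty$.

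It remains to check Assumption \ref{a5}. We have $\varrho_{l+1}\ge2^\nu\varrho_l$ and $\varrho_l\ge2^{\nu l}$ for all $l$. If $\varrho_l\le\|\x\|<\varrho_{l+1}$, then $\|H(\x)\|\le C2^l$. Moreover, $F(\x)$ is the sum of a multiple of $\x$, a vector of norm at most $6m\|\x\|$, and $\varpi S\x$, where
\[
\varpi=1+\sum_{l'}2^{l'}\chi(\|\x\|/\varrho_{l'})\ge c2^l .
\]
Since $S\x$ is orthogonal to $\x$, we get $\|F(\x)\|\ge(3\varpi/4-6m)\|\x\|\ge c2^{(1+\nu)l}$ for large $l$. As $\alpha(1+\nu)>1$, the growth bound holds at these points. At the remaining points $H$ is bounded.
\end{Proof}

\begin{Remark}
For a given graph, let $\alpha_N$ be the supremum of the exponents for which the conclusion of Theorem \ref{t4} holds in all games satisfying Assumptions \ref{a1}, \ref{a3} and \ref{a5}. Taking $\Theta$ unbounded in Theorem \ref{t5}, we obtain
\[
\frac1{\lfloor N/2\rfloor+1}\le\alpha_N\le\frac1{\lfloor N/2\rfloor}\qquad(N\ge4).
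\]
Hence $N\alpha_N\to2$, whatever the graphs are. We do not close the gap between the two bounds. It arises because joining the shells in Theorem \ref{t5} costs one power of the local Lipschitz constant. For $N=2,3$ we prove only $\alpha_N\ge1/2$.
\end{Remark}

\section{An Illustrative Example}

Take four players on the complete graph, with all edge weights and all $\bar\theta_{ij}$ equal to $1$. The lags are the entries of $\mathcal M_j^{-1}\mathbf 1$, which gives $\lambda_{ij}=4/3$ for $i\ne j$. With $\varepsilon=4/\kappa$, \eqref{amp} gives
\[
r_1=\kappa/6,\qquad r_2=\eta\kappa^2/48 .
\]
On the periodic solution of Theorem \ref{t3}, each estimate of another player's action is wrong by at most $4\U/(3\theta)$, by \eqref{conv}. This error sustains an oscillation of the first pair with amplitude about $\kappa\U/(6\theta)$ in the coordinates $(p_1,z_1)$. Whenever $q_2$ turns, $p_1$ is near the peak that delays the turn. These delays sustain an oscillation of the second pair with amplitude about $\eta\kappa^2\U/(48\theta)$.

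By Theorem \ref{t2}, no four-player game with the same $m$ and $L$ has an ultimate pseudo-gradient larger than that of this solution by more than a constant times a power of $\ln\kappa$. On the same network, large gains give global convergence for growth exponents below $1/3$, and can fail to do so for exponents above $1/2$.

\section{Conclusions}

This paper studies the saturated consensus-based strategy of \cite{Ye} for scalar first-order players in strongly monotone games. With bounded Hessians, the strategy is ultimately bounded for every gain. For gains up to a small multiple of the Lipschitz constant, the worst-case error has the exact exponent $\lfloor N/2\rfloor$ in the condition number. Global convergence survives Hessian growth with exponent below $1/(\lfloor N/2\rfloor+1)$ and, for $N\ge4$, can fail above $1/\lfloor N/2\rfloor$. The exact growth exponent, and whether the logarithms in Theorem \ref{t1} are needed, remain open.

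\end{document}
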